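# BLOCKWISE BFGS UPDATES IN PARALLEL VARIABLE DISTRIBUTION: FAILURE ON STRONGLY CONVEX QUADRATICS, AND A REMEDY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the sequential quadratic programming version of parallel variable distribution (PVD), each processor keeps a positive definite matrix for its block of variables. The convergence theory assumes that these matrices stay bounded and uniformly positive definite, while in practice they come from the BFGS formula with Powell's correction. We ask whether the assumption can be dropped on strongly convex problems when each processor updates its own matrix, without rescaling. It cannot. Take two processors, at least three variables, a backtracking factor below Powell's threshold 0.2, and an Armijo parameter at most 1/2. Then *every* strongly convex quadratic whose blocks are coupled strongly enough has initial data from which the iterates converge to a nonstationary point. If each block has at most two variables, these data contain an open set. For four processors, we give a strongly convex quadratic on which the method fails from an open set of data although every unit step passes the Armijo test with parameter 1/400. Finally, we show that a known alternative update, which needs two more scalar sums per iteration, removes the assumption. It converges R-linearly for a strongly convex objective and convex separable constraints, provided the gradients are Lipschitz and the penalty parameter is eventually constant.

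**Key words.** Parallel optimization, variable distribution, BFGS update, Powell's correction, sequential quadratic programming.

**AMS subject classifications.** 90C30, 90C53, 65K05.

## 1 Introduction and Motivation

We consider the problem

$$\min f(x)\quad\text{subject to}\quad c_l(x_l)\le 0,\quad l=1,\dots,p, \tag{1.1}$$

where $x=(x_1,\dots,x_p)\in\Re^n$, and the block $x_l\in\Re^{n_l}$ belongs to processor $l$. The constraints are separable, but the objective is not.

Within the PVD framework of Ferris and Mangasarian [4], Sagastizábal and Solodov [14] proposed a method for (1.1) in which processor $l$ solves a small quadratic program with a matrix $M_l$. Their convergence result [14, Theorem 2.1] requires these matrices to be bounded and uniformly positive definite. Their experiments generate them by the BFGS formula with Powell's correction [13], and the iteration counts are mostly comparable to those of the serial method.

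For serial BFGS on a smooth strongly convex function, no assumption on the matrices is needed [12, 1]. It is natural to ask whether this remains true once the matrix is distributed among the processors.

### 1.1 The Blockwise Quasi-Newton Framework

Fix $\omega\in(0,1)$; Powell's choice is $\omega=1/5$. Given a positive definite $M$ and vectors $s\neq0$ and $y$, define

$$r:=\frac{\langle s,y\rangle}{\langle s,Ms\rangle},\qquad \bar r:=\max\{r,\omega\},\qquad \varphi:=\begin{cases}0,& r\ge\omega,\\ (\omega-r)/(1-r),& r<\omega,\end{cases} \tag{1.2}$$

and $\bar y:=(1-\varphi)y+\varphi Ms$. Then $\langle s,\bar y\rangle=\bar r\langle s,Ms\rangle$. The corrected BFGS update is

$$U(M,s,y):=M-\frac{Ms(Ms)^\top}{\langle s,Ms\rangle}+\frac{\bar y\bar y^\top}{\langle s,\bar y\rangle}. \tag{1.3}$$

As is well known, this matrix is positive definite, maps $s$ to $\bar y$, and has determinant $\bar r\det M$.

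Let $L(x,\lambda):=f(x)+\langle\lambda,c(x)\rangle$ and $\theta_\sigma(x):=f(x)+\sigma|c^+(x)|_1$, where $c=(c_1,\dots,c_p)$ and $c^+$ is its positive part.

**Algorithm 1.1** *Choose a feasible $x^0$, positive definite matrices $M_l^0$, and parameters $\underline\sigma>0$ and $\beta,\tau\in(0,1)$. Iteration $i$ is as follows.*

**Parallelization.** *Processor $l$ computes the solution $\delta_l^i$ and a multiplier $\lambda_l^i$ of*

$$\min_{\delta_l}\ \langle\nabla_l f(x^i),\delta_l\rangle+\tfrac12\langle\delta_l,M_l^i\delta_l\rangle\quad\text{subject to}\quad c_l(x_l^i)+c_l'(x_l^i)\delta_l\le0 .$$

**Synchronization.** *Stop if $\delta^i=0$. Otherwise take $\sigma_i\ge|\lambda^i|_\infty+\underline\sigma$ and put $\Delta^i:=\langle\nabla f(x^i),\delta^i\rangle-\sigma_i|c^+(x^i)|_1$. Let $t_i$ be the first $t\in\{1,\beta,\beta^2,\dots\}$ with*

$$\theta_{\sigma_i}(x^i+t\delta^i)\le\theta_{\sigma_i}(x^i)+\tau t\Delta^i. \tag{1.4}$$

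*Set $s^i:=t_i\delta^i$, $x^{i+1}:=x^i+s^i$ and $y^i:=\nabla_xL(x^{i+1},\lambda^i)-\nabla_xL(x^i,\lambda^i)$.*

**Update.** *Set $M_l^{i+1}:=U(M_l^i,s_l^i,y_l^i)$, or $M_l^{i+1}:=M_l^i$ if $s_l^i=0$.* ∎

The first two steps are those of [14, Algorithm 2.1]. The third is our reading of the implementation outlined in [14, Section 4]. That implementation also uses Oren–Luenberger scaling, which we do not analyze.

Algorithm 1.1 resembles partitioned BFGS, which has a global convergence theory for convex decompositions [15, 6]. There, however, each matrix receives gradient differences of its own convex element function. Here $y_l^i$ also reflects the steps of the other processors, so $\langle s_l^i,y_l^i\rangle$ can be negative even if $f$ is strongly convex. Without constraints we have $M_l^is_l^i=-t_i\nabla_lf(x^i)$, so Powell's correction then feeds the gradient itself into the matrix. We shall see that this can stiffen the matrix indefinitely along a direction in which the method still has to move.

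The known counterexamples for serial BFGS use nonconvex functions [11, 2, 3] or nonsmooth ones [16]; see also [10] for the DFP update. For later work on the method of [14], see [7]. We are not aware of a published convergence theorem or counterexample for Algorithm 1.1 with a nonseparable convex objective.

In this paper we show that Algorithm 1.1 can fail on unconstrained strongly convex quadratics. Section 2 reduces the question to a low-dimensional model. Section 3 shows that, for two processors, at least three variables and a range of line-search parameters, every sufficiently coupled quadratic is a counterexample for suitable initial data. Section 4 gives an example in which all steps are unit steps when $\tau\le1/400$. Section 5 shows that, for strongly convex problems with a fixed penalty parameter, the difficulty disappears if one updates first and splits into blocks afterwards.

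Our notation is as follows. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for a vector of ones, and $M^i:=\mathrm{diag}(M_1^i,\dots,M_p^i)$. Except in $c^+$, a superscript $+$ marks an updated quantity. A fixed point of a smooth map is *attracting* if the Jacobian there has spectral radius less than one. In a suitable norm, the map is then a contraction on all small balls around that point. We use repeatedly that Algorithm 1.1 is invariant under translations and under block-diagonal linear changes of variables $x=T\tilde x$, with $M^i$ replaced by $T^\top M^iT$.

## 2 A Reduced Model

In Sections 2–4 there are no constraints. We say that Algorithm 1.1 *fails robustly* on $f_0$ if there are data $(x^0,M^0)$, a ball $\mathcal B$ around $x^0$, and $\eta>0$ with the following property. The iterates converge to a nonstationary point whenever the data are changed by at most $\eta$ and $f_0$ is replaced by a $C^2$ function $f$ with

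$$|\nabla f-\nabla f_0|+|\nabla^2f-\nabla^2f_0|\le\eta\quad\text{on }\mathcal B .$$

In this section each block is either a scalar $u_l$ or a pair $(u_l,v_l)$. Consider a pair, omit the index $l$, and let its block gradient be $(g,\gamma)$ with $\gamma\ne0$. The quadratic form of its matrix can be written uniquely as

$$u^2/h+N(v+bu)^2,\qquad h,N>0 .$$

Define

$$a:=g-b\gamma,\qquad \zeta:=\frac{\gamma^2}{hN},\qquad z:=\frac{\zeta}{a^2}.$$

For a scalar block, $a$ is the partial derivative, $h:=1/M_l$ and $\zeta=z:=0$.

**Lemma 2.1** *Let $a\ne0$. The direction of the pair is $(-ha,\ bha-h\zeta/\gamma)$, and it contributes $-h(a^2+\zeta)$ to $\Delta$.*

*Suppose a step with stepsize $t$ changes the block gradient by $(\hat y+b\nu\gamma,\ \nu\gamma)$. Then*

$$r=-\frac{\hat y/a+z\nu}{t(1+z)}. \tag{2.1}$$

*With $\tilde\varphi:=\varphi-(1-\varphi)\nu/t$ and $Q:=(1+z\tilde\varphi^2/\bar r)/(1+z)$, we have*

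$$a^+=a+\hat y+(1+\nu)za\Big(1-\frac{\tilde\varphi}{Q}\Big),\qquad h^+=\frac{hQ}{\bar r},\qquad \zeta^+=(1+\nu)^2\,\frac{\zeta\bar r}{Q^2}, \tag{2.2}$$

$$b^+=b-\frac{za}{\gamma}\Big(1-\frac{\tilde\varphi}{Q}\Big). \tag{2.3}$$

*Formulas (2.1) and (2.2) also hold for a scalar block, with $\nu=0$ and $\hat y$ the change of $a$.*

**Proof.** In the coordinates $(u,v+bu)$ the matrix is $\mathrm{diag}(1/h,N)$, the gradient is $(a,\gamma)$, and

$$s=-t(ha,\gamma/N),\qquad y=(\hat y,\nu\gamma),\qquad \langle s,Ms\rangle=t^2ha^2(1+z).$$

This gives the first assertions and (2.1). The second component of $\bar y$ is $-t\gamma\tilde\varphi$, so (1.3) yields

$$N^+=N-\frac{Nz}{1+z}+\frac{Nz\tilde\varphi^2}{\bar r(1+z)}=NQ .$$

The determinant $N/h$ is multiplied by $\bar r$, which gives $h^+$. Since $\gamma^+=(1+\nu)\gamma$, we also get $\zeta^+$. The second row of $M^+s=\bar y$ reads

$$NQ\,\big((b^+-b)ha+\gamma/N\big)=\gamma\tilde\varphi ,$$

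which is (2.3). Finally, $a^+=a+\hat y-(b^+-b)\gamma^+$. For a scalar block, (1.3) is simply $M^+=\bar rM$. ∎

Now let

$$f_0(u,v):=\tfrac12\langle u,Gu\rangle+\tfrac12\langle v,G'v\rangle, \tag{2.4}$$

with $G$ and $G'$ positive definite. The model ignores the curvature in $v$. A *state* is a point $(a,h,\zeta)\in\Re^{3p}$ with $a_l\ne0$, $h_l\ge0$ and $\zeta_l\ge0$ for all $l$, and with $\zeta_l=0$ for scalar blocks. The limiting value $h_l=0$ is allowed on purpose.

Put $\pi_l:=h_la_l$. A *model step* takes the first $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\frac t2\langle\pi,G\pi\rangle\le(1-\tau)\sum_l h_l(a_l^2+\zeta_l), \tag{2.5}$$

and applies (2.1)–(2.2) to each block with $\hat y_l=-t(G\pi)_l$ and $\nu_l=0$.

Model steps commute with the scalings $(a,h,\zeta)\mapsto(\alpha a,h,\alpha^2\zeta)$, $\alpha>0$. Given a linear form $d=d(a)$, we call $(a/d,h,\zeta/d^2)$ the *normalized state* whenever $d>0$. Let $\mathcal X$ be the set of states with $d=1$. A nonempty compact set $\mathcal K\subset\mathcal X$ is a *trap* if, for some $k\ge1$, the following hold from every starting state in $\mathcal K$:

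- $k$ successive model steps are defined, and they keep $d>0$;
- none of the tests (2.5) made in these steps holds with equality;
- at the end, $d<1$ and the normalized state lies in the interior of $\mathcal K$ relative to $\mathcal X$.

**Lemma 2.2** *If the model has a trap, then Algorithm 1.1 fails robustly on (2.4), for every positive definite $G'$. The failing runs use only stepsizes that the model uses from the trap.*

**Proof.** Pick a relative interior point $(a,h,\zeta)$ of $\mathcal K$ with $h_l>0$ for all blocks and $\zeta_l>0$ for all pairs. For a small $d_0>0$, define $x^0$ by

$$\nabla_uf_0(x^0)=d_0a,\qquad\nabla_vf_0(x^0)=\mathbf 1 .$$

Let $M_l^0=\mathrm{diag}\big(1/h_l,\ 1/(d_0^2h_l\zeta_l)\big)$ for pairs and $M_l^0=1/h_l$ for scalars. These data have the chosen normalized state, with $d=d_0$, $b_l=0$ and $\gamma_l=1$. Let $\mathcal B$ be the unit ball around $x^0$. If $\eta$ is small enough, depending on $d_0$, the perturbed data also have their normalized state in $\mathcal K$. The constants below do not depend on $d_0$ or $\eta$.

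Consider an iteration on $f$ whose normalized state is close to one of those visited by the $k$ model steps from $\mathcal K$. Suppose that its trial points lie in $\mathcal B$, and that

$$\tfrac12\le\gamma_l\le2\ \text{ for all pairs},\qquad \chi:=\eta+d+\max_l|b_l|\le\chi_0, \tag{2.6}$$

where $\chi_0\le1$. By Lemma 2.1, the direction has $u$-part $-\pi=O(d)$ and $v$-part $O(\chi d)$. Hence, for $t\le1$,

$$f(x+t\delta)-f(x)=-t\sum_lh_l(a_l^2+\zeta_l)+\frac{t^2}{2}\langle\pi,G\pi\rangle+O(\chi d^2),$$

$$\hat y_l=-t(G\pi)_l+O(\chi d),\qquad\nu_l=O(\chi).$$

After normalization, the test (1.4) and the inputs of (2.1)–(2.2) thus differ from those of the model by $O(\chi)$.

These formulas are continuous, and $\mathcal K$ is compact. So there are $\chi_0>0$ and $\vartheta<1$ such that $k$ such iterations, started in $\mathcal K$, use the stepsizes of the model, end in $\mathcal K$, and multiply $d$ by at most $\vartheta$.

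In each of these iterations the trial steps and the changes of $\gamma_l$ are $O(d)$. By (2.3), so are the changes of $b_l$. As long as our suppositions hold, all these quantities therefore sum to $O(d_0/(1-\vartheta))$. For small $d_0$ and $\eta$, induction shows that (2.6) always holds and that the trial points never leave $\mathcal B$. The steps are then summable, and at the limit point $\partial f/\partial v_l\ge1/2$ for each pair. ∎

In the next two sections we construct traps from periodic motions of scalar blocks. For $j=2,3$ we use the $j\times j$ matrix

$$G_\varepsilon:=I-\frac{1-\varepsilon}{j}\mathbf 1\mathbf 1^\top .$$

It is positive definite for $\varepsilon>0$, and $G_\varepsilon\mathbf 1=\varepsilon\mathbf 1$. In particular, model steps with $G=G_0$ and $\zeta=0$ preserve $\sum_la_l$.

## 3 Two Strongly Coupled Blocks

Throughout this section $p=2$ and

$$0<\beta<\omega\le\tfrac14,\qquad 0<\tau\le\tfrac12. \tag{3.1}$$

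Put

$$R:=\frac1{\omega-\beta}>4,\qquad q:=\omega R>1,\qquad h_*:=\frac{2R}{R-1},\qquad d:=\frac{a_1+a_2}{1+q}.$$

Note that $\beta R=q-1$.

**Lemma 3.1** *Let $G=G_0$ and $\zeta=0$. The point $Y_*$ given by $a=(1,q)$, $h=(h_*,h_*/\omega)$ is an attracting fixed point of two model steps on the set $d=1$. In both steps, (2.5) fails for $t=1$ and holds strictly for $t=\beta$.*

**Proof.** At $Y_*$ we have $\pi=(h_*,Rh_*)$ and $G\pi=(-R,R)$. The test (2.5) reads

$$tR^2\le(1-\tau)h_*(1+qR).$$

It fails for $t=1$, because $R(R-1)>2+R^2/2\ge2(1+qR)$. It holds strictly for $t=\beta$, because $\beta R^2<qR$ and $(1-\tau)h_*>1$.

Thus $\hat y=(q-1,1-q)$, $r_1=-R$ and $r_2=1/\omega$. Near $Y_*$, one step followed by an exchange of the two labels is the map

$$a_1^+=a_2-\frac\beta2(\pi_2-\pi_1),\qquad h_1^+=\frac{2\pi_2}{\pi_2-\pi_1},\qquad h_2^+=\frac{h_1}{\omega},$$

where $a_2=1+q-a_1$. This map fixes $Y_*$, and its square is the two-step map.

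Let $\alpha:=1/(R-1)$. In the coordinates $(a_1,\ln h_1,\ln h_2)$, the Jacobian at $Y_*$ is

$$\begin{pmatrix}-1/q+\alpha(q-1/q)&\alpha(q-1)&-(1+\alpha)(q-1)\\ \alpha(1+1/q)&\alpha&-\alpha\\0&1&0\end{pmatrix}.$$

Its characteristic polynomial is

$$\mu^3+(1/q-S)\mu^2+\alpha(1-1/q)\mu+\alpha q,\qquad S:=\alpha(q+1-1/q).$$

Since $\alpha\le1/(4q-1)$ and $q+1/q\ge2$, we have $S<1/2$. The absolute values of the nonleading coefficients sum to $|1/q-S|+S<1$. So all roots lie in the open unit disk. ∎

Define the *coupling* of a strongly convex quadratic with Hessian blocks $H_{11},H_{12},H_{22}$ by

$$\varrho:=\big|H_{11}^{-1/2}H_{12}H_{22}^{-1/2}\big|\in[0,1).$$

**Theorem 3.1** *Assume (3.1). There is $\varrho_0<1$, depending only on $\beta,\omega,\tau$, such that the following holds for every strongly convex quadratic $f$ on $\Re^{n_1}\times\Re^{n_2}$ with $n_1+n_2\ge3$ and $\varrho>\varrho_0$.*

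*(i) There are positive definite $M_1^0,M_2^0$, and starting points arbitrarily close to the minimizer, from which Algorithm 1.1 takes $t_i=\beta$ for all $i$ and converges to a nonstationary point.*

*(ii) If $n_1,n_2\le2$, then Algorithm 1.1 fails robustly on $f$.*

**Proof.** *Normal form.* Move the minimizer to the origin. By the singular value decomposition, a block-diagonal change of variables makes $H_{11}$ and $H_{22}$ identity matrices and $H_{12}$ (rectangular) diagonal, with first entry $-\varrho$.

The span of the first $\min\{n_l,2\}$ coordinates of the two blocks is then invariant under the Hessian. Suppose $x^0$ lies in this subspace, and each $M_l^0$ is the direct sum of a matrix on these coordinates and an identity. Then the whole run stays in the subspace. So we may assume $n_1,n_2\le2$.

Let $u_l$ be the first coordinate of block $l$. After rescaling $u$, the function has the form (2.4) with

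$$G=G_\varepsilon,\qquad\varepsilon=\frac{1-\varrho}{1+\varrho}.$$

The set $P$ of blocks that are pairs has one or two elements. Multiplying $x^0$ by a positive number multiplies all iterates by that number and leaves the matrices unchanged. By Lemma 2.2, it therefore suffices to find a trap with stepsizes $\beta$ for every small $\varepsilon>0$.

*Expansion of two steps.* On $\mathcal X$ we use the coordinates $Y=(a_1,h_1,h_2)$ and $w_l:=h_l\zeta_l$, $l\in P$. Near $Y=Y_*$, $w=0$, $\varepsilon=0$, the stepsizes equal $\beta$ and no ratio $r_l$ equals $\omega$. So the two-step map is smooth there. By (2.2), one step gives, before normalization,

$$w_l^+=\frac{w_l}{Q_l},\qquad a_1^++a_2^+=a_1+a_2-\varepsilon\beta(\pi_1+\pi_2)+\sum_{l\in P}z_la_l\Big(1-\frac{\varphi_l}{Q_l}\Big). \tag{3.2}$$

Along the cycle of Lemma 3.1, each block makes one corrected step and one uncorrected step. To leading order, the corrected step has $a_l=1$, $z_l=w_l/h_*$ and

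$$\varphi_l=\varphi_*:=\frac{\omega+R}{1+R}\in\Big(\frac45,1\Big),\qquad Q_l=1+\Big(\frac{\varphi_*^2}{\omega}-1\Big)z_l .$$

The uncorrected step has $a_l=q$, $z_l=\omega w_l/(h_*q^2)$, $\varphi_l=0$ and $Q_l=1-z_l$. Define

$$A:=\frac{2\beta h_*(1+R)}{1+q},\qquad B:=\frac1{h_*}\Big(\frac{\varphi_*^2}{\omega}-1-\frac{\omega}{q^2}\Big),\qquad C:=\frac{1-\varphi_*+\omega/q}{h_*(1+q)} .$$

All three are positive. For $B$, this follows from $\varphi_*^2/\omega>64/25$.

Write $w_l=\varepsilon Z_l$ with $Z$ bounded, and let $\|Y-Y_*\|\le\rho$ in a norm in which the map of Lemma 3.1 is a local contraction. When $\varepsilon=0$ and $w=0$, we have $Q_l=1$ and $d$ is constant, for every $Y$. Hence (3.2) shows that two steps multiply $d$ by

$$1-\varepsilon\Big(A-C\sum_{j\in P}Z_j+O(\rho+\varepsilon)\Big). \tag{3.3}$$

After normalization, they multiply $Z_l$ by

$$1+\varepsilon\big(F_l(Z)+O(\rho+\varepsilon)\big),\qquad F_l(Z):=2A-BZ_l-2C\sum_{j\in P}Z_j. \tag{3.4}$$

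*The trap.* Let $Z_*:=2A/(B+2C|P|)$. When all $Z_l=Z_*$, we have $F_l=0$ and $A-C\sum_jZ_j=BZ_*/2>0$. Choose $\eta_1\in(0,Z_*)$ such that $A-C\sum_jZ_j>0$ on the box $\max_l|Z_l-Z_*|\le\eta_1$.

Because $|P|\le2$, we have $F_l\le-B\eta_1$ on the face $Z_l=Z_*+\eta_1$ of this box, and $F_l\ge B\eta_1$ on the opposite face. Fix $\rho$ small, and then let $\varepsilon$ be small. By (3.4), each $Z_l$ moves by $O(\varepsilon)$, and it moves inward near its two faces. So $Z$ ends in the interior of the box.

The map of $Y$ is a contraction fixing $Y_*$, perturbed by $O(\varepsilon)$. So $Y$ ends in the interior of its ball. Finally, the factor (3.3) is less than one. The product of the ball and the box is therefore a trap. ∎

The simplest instance has blocks $(u_1,v)$ and $u_2$, parameters $\omega=1/5$ and $\beta=1/10$, and

$$f=\tfrac14(u_1-u_2)^2+\tfrac\varepsilon4(u_1+u_2)^2+\tfrac12v^2$$

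with $\varepsilon$ small. The variable $v$ is not coupled to any other variable, and yet it stalls near its starting value.

No smaller strongly convex quadratic can fail in this way with stepsizes bounded away from zero. The case $p=1$ is excluded by Theorem 5.1 below. Suppose instead that all blocks are scalars, and that the iterates converge to a point where $\nabla_lf\ne0$. Then $r_l\to0$ by (2.1), so $M_l^i$ is eventually multiplied by $\omega$ at every iteration. The steps of block $l$ become unbounded, which is a contradiction.

## 4 Failure with Unit Stepsizes

One might blame Theorem 3.1 on crude backtracking. We now give an example in which the line-search never intervenes. In this section $\omega=1/5$ and $0<\tau\le1/400$, which includes the customary value $\tau=10^{-4}$.

Three scalar blocks will sustain an oscillation, and this oscillation will drive a fourth block. The first lemma contains the only numerical evaluation in the paper.

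**Lemma 4.1** *For three scalar blocks and $G=G_0$, there is a state with $\sum_la_l>0$ that is an attracting fixed point of three model steps on its level set of $\sum_la_l$. In these steps (2.5) holds strictly for $t=1$, no $r_l$ equals $\omega$, and $\sum_l\pi_l=3$. The three successive vectors $\pi$ are linearly independent.*

**Proof.** Let $\bar\pi$ be the mean of the $\pi_l$. Suppose that $t=1$ and that only block 1 is corrected. One step followed by the relabeling $l\to l+1\pmod 3$ is the map

$$a_{l+1}^+=a_l-\pi_l+\bar\pi,\qquad h_1^+=\frac{\pi_3}{\pi_3-\bar\pi},\qquad h_2^+=5h_1,\qquad h_3^+=\frac{\pi_2}{\pi_2-\bar\pi}. \tag{4.1}$$

Let $\xi\in(3.675095,\,3.675096)$ be the root of $9\xi^3-16\xi^2-75\xi+45$ in that interval. Put

$$\pi:=\Big(\frac{3-\xi+\xi^2}{6+\xi},\ \frac{5(3+2\xi)}{6+\xi},\ -\xi\Big),\qquad h:=\Big(\frac{\xi}{1+\xi},\ \frac{5\xi}{1+\xi},\ \frac{\pi_2}{\pi_2-1}\Big),$$

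and $a_l:=\pi_l/h_l$. Then $\bar\pi=1$, and (4.1) fixes $h$.

It remains to check $a_{l+1}=a_l-\pi_l+1$. For $l=1$ this reads $\pi_2(1+\xi)=5(\pi_1+\xi)$, which is an identity. For $l=3$ it reads $\pi_1\pi_2(1+\xi)=\xi(\pi_2+\xi)$, which is the cubic equation. The case $l=2$ follows because $\sum_l(\pi_l-1)=0$. So this point is fixed by (4.1).

To five decimals,

$$a=(1.68708,\ 1.36086,\ -2.98802),\qquad \pi=(1.32621,\ 5.34888,\ -3.67510).$$

Thus $\sum_la_l>0.059$. The ratios $r_l=(\pi_l-1)/a_l$ satisfy $r_1<0.194$ and $r_2,r_3>1$. Moreover,

$$\tfrac12\langle\pi,G\pi\rangle<20.44,\qquad\sum_lh_la_l^2>20.497 .$$

So (2.5) holds strictly for $t=1$. Near this point, (4.1) is therefore the relabeled model step, and its cube is the three-step map.

Keep $\sum_la_l$ fixed and use the coordinates $(a_1,a_2,h_1,h_2,h_3)$. The entries of the Jacobian of (4.1) are rational functions of $\xi$. To within $10^{-5}$ they are

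$$\begin{pmatrix}
0.08200&1.13013&0.56236&0.45362&1.99201\\
0.06595&0.90019&-1.12472&0.45362&-0.99601\\
0.08115&-0.09509&-0.09456&-0.07627&0.30419\\
0&0&5&0&0\\
-0.04184&0.04677&0.15905&0.05634&-0.28169
\end{pmatrix}.$$

With each coefficient correct to within $10^{-4}$, the characteristic polynomial is

$$\mu^5-0.60594\mu^4-0.03329\mu^3-0.32401\mu^2-0.03683\mu+0.01754 .$$

Its product with $\mu+\frac12$ is, to within $2\cdot10^{-4}$ in each coefficient,

$$\mu^6-0.1059\mu^5-0.3363\mu^4-0.3407\mu^3-0.1988\mu^2-0.0009\mu+0.0088 .$$

The absolute values of the nonleading coefficients sum to less than $0.993$. So all roots lie in the open unit disk.

Finally, the three successive vectors $\pi$ are the cyclic shifts of a nonconstant real vector with nonzero sum. The corresponding $3\times3$ circulant matrix is nonsingular. ∎

Next we consider a single pair with prescribed inputs $\hat y$. By (2.1)–(2.2), the evolution of $(a,\zeta)$ does not involve $h$.

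**Lemma 4.2** *Let $t=1$ and $\nu=0$. There are inputs $\hat y^1,\hat y^2,\hat y^3$ for which the three-step map of $(a,\zeta)$ has an attracting fixed point with $\zeta>0$. Along this cycle $a\ne0$ and $r\neq\omega$, and the product of the three factors $Q/\bar r$ is less than one.*

**Proof.** Start from the degenerate cycle with $\zeta=0$ and inputs $(11,-81,70)$, in which $a$ takes the values $7,\,18,\,-63$. Along it,

$$r=\Big(-\frac{11}7,\ \frac92,\ \frac{10}9\Big),\qquad\bar r=\Big(\frac15,\ \frac92,\ \frac{10}9\Big),\qquad\varphi=\Big(\frac{31}{45},\ 0,\ 0\Big).$$

Near these data the three-step map has the form

$$(a,\zeta)\mapsto\big(a+\hat y^1+\hat y^2+\hat y^3+\zeta\Pi,\ \ \zeta\Phi\big),$$

where $\Pi$ and $\Phi$ are smooth in $a$, $\zeta$ and the inputs. At the degenerate cycle, (2.2) gives

$$\Phi=1,\qquad\Phi_a=-\frac1{18}+\frac1{63}<0,\qquad\Pi=\frac2{45}+\frac1{90}-\frac1{70}>0 .$$

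By the implicit function theorem, the equations $\Phi=1$ and $\sum_j\hat y^j+\zeta\Pi=0$ can be solved for $(a,\hat y^3)=(7,70)+O(\zeta)$. This gives a fixed point for every small $\zeta>0$. Along its cycle, the values of $z$ are

$$\frac{\zeta}{49},\qquad\frac{\zeta}{1620},\qquad\frac{\zeta}{4410},$$

up to $O(\zeta^2)$.

In the first step $Q=1+Ez+O(z^2)$, where $E:=5(31/45)^2-1=556/405$. In the other two steps $Q=1/(1+z)$. So the product of the three values of $Q$ exceeds one for small $\zeta$. Since $\prod\bar r/Q^2=\Phi=1$, we obtain $\prod Q/\bar r=1/\prod Q<1$.

Let $J$ be the Jacobian at the fixed point. Then

$$\det(I-J)=-\zeta\Pi\Phi_a+O(\zeta^2)>0,\qquad\det(I+J)=4+O(\zeta)>0 .$$

We compute $\det J$ step by step in the coordinates $(a,\ln\zeta)$. An uncorrected step is

$$a^+=a+\hat y+\zeta/a,\qquad\zeta^+=-\zeta(1+z)\hat y/a .$$

Its determinant is $1+z+O(z^2)$.

In the corrected step, both off-diagonal entries are $O(z)$. At $z=0$ we have $a\,\partial\varphi/\partial a=r(1-\varphi)/(1-r)$. Hence the diagonal entries are, up to $O(z^2)$,

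$$1-\frac{1-\varphi}{1-r}\,z=1-\frac{49}{405}z\qquad\text{and}\qquad1-2Ez .$$

Consequently,

$$\det J=1-\zeta\Big(\frac{43}{15}\cdot\frac1{49}-\frac1{1620}-\frac1{4410}\Big)+O(\zeta^2)\in(0,1).$$

These three determinant inequalities place both eigenvalues of $J$ in the open unit disk. ∎

**Theorem 4.1** *Let $\omega=1/5$, $0<\tau\le1/400$ and $\beta\in(0,1)$. There is a strongly convex quadratic in five variables, with block sizes $1,1,1,2$, on which Algorithm 1.1 fails robustly with $t_i=1$ for all $i$.*

**Proof.** Let block 4 be the pair, and take

$$G=\begin{pmatrix}G_\varepsilon&e\\ e^\top&K\end{pmatrix},\qquad e\in\Re^3,\quad K\in\Re .$$

Let $d$ be the multiple of $a_1+a_2+a_3$ that equals one at the state of Lemma 4.1.

The face $h_4=0$ of the state space is invariant. On it $\pi_4=0$, so $K$ plays no role. Block 4 affects neither (2.5) nor the scalar blocks, and with $t=1$ it receives the input

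$$\hat y_4=-\langle e,(\pi_1,\pi_2,\pi_3)\rangle .$$

By the linear independence in Lemma 4.1, we can choose $e$ so that, along the cycle of that lemma, these inputs are those of Lemma 4.2.

For $\varepsilon=0$, the normalized three-step map on the face then has a fixed point. Its Jacobian is block triangular, so the two lemmas show that the point is attracting. An attracting fixed point persists for small $\varepsilon>0$, together with all the strict inequalities. Each step now changes $a_1+a_2+a_3$ by $-\varepsilon(\pi_1+\pi_2+\pi_3)<0$, so $d$ decreases.

Fix such an $\varepsilon$, and then take $K$ large enough to make $G$ positive definite. The normalized three-step map extends smoothly across $h_4=0$, and it multiplies $h_4$ by $\prod Q/\bar r$. The direction transverse to the face therefore contributes the eigenvalue $\prod Q/\bar r\in(0,1)$, and the fixed point is attracting in all variables.

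A small closed ball around this point, in a suitable norm and intersected with $\{h_4\ge0\}$, is a trap. Lemma 2.2 with $G'=1$ completes the proof. ∎

Theorem 4.1 applies to any line-search that tries $t=1$ first and accepts it when (1.4) holds. By invariance, we may also change variables so that $M^0=I$.

The failing runs of Sections 3 and 4 are unchanged if each block is constrained to a large ball, because the linearized constraints stay inactive. The multipliers then vanish, and $\sigma_i$ can be kept constant. The matrices also remain uniformly positive definite. The hypothesis of [14, Theorem 2.1] that breaks down is their boundedness: $N=\gamma^2/(h\zeta)$ grows at least like $d^{-2}$.

## 5 A Convergent Update for Convex Problems

Algorithm 1.1 splits $(s,y)$ into blocks and then updates. We now reverse the order. For scalar blocks this amounts to keeping the diagonal of the BFGS update. That idea appears in Gilbert and Lemaréchal [5], and its global convergence without constraints was studied by Li, Wang and Huang [9]. Here we treat arbitrary blocks and convex constraints.

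**Algorithm 5.1** *Proceed as in Algorithm 1.1, with the last step replaced by the following.*

**Update.** *Let $M_l^{i+1}$ be the $l$-th diagonal block of $U(M^i,s^i,y^i)$.* ∎

The full matrix is never formed. By (1.2)–(1.3), processor $l$ needs only its own data and the two sums $\langle s^i,y^i\rangle$ and $\langle s^i,M^is^i\rangle$. For $p=1$ the two algorithms coincide.

The next lemma adapts the argument of Byrd and Nocedal [1]. It uses their function

$$\psi(M):=\mathrm{tr}\,M-\ln\det M-n\ge0 .$$

It also uses Fischer's inequality [8, Section 7.8]: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

**Lemma 5.1** *Suppose that in Algorithm 5.1 we have $0<|y^i|^2\le\langle s^i,y^i\rangle$ for all $i$. There is $\Gamma\ge1$, depending only on $\omega$, such that for every $k\ge\psi(M^0)$ at least half of the indices $i<k$ satisfy*

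$$q_i:=\frac{|M^is^i|^2}{\langle s^i,M^is^i\rangle}\le\Gamma\qquad\text{and}\qquad\bar r_i\le\Gamma. \tag{5.1}$$

**Proof.** Since $r_i>0$, we have $0\le\varphi_i<\omega$. The function $y\mapsto|y|^2/\langle s^i,y\rangle$ is convex where its denominator is positive. Hence

$$\frac{|\bar y^i|^2}{\langle s^i,\bar y^i\rangle}\le(1-\varphi_i)+\varphi_iq_i .$$

Passing to the diagonal blocks preserves the trace and, by Fischer's inequality, does not decrease the determinant. Therefore

$$\psi(M^{i+1})-\psi(M^i)\le(1-\varphi_i)(1-q_i)-\ln\bar r_i\le1-(1-\omega)q_i-\ln\bar r_i .$$

Summing, we obtain

$$\sum_{i<k}\Big((1-\omega)q_i+\ln\frac{\bar r_i}{\omega}\Big)\le\psi(M^0)+k(1-\ln\omega)\le k(2-\ln\omega).$$

Both terms of each summand are nonnegative. At least half of the summands are thus at most $4-2\ln\omega$, which gives (5.1). ∎

**Theorem 5.1** *Let $f$ be strongly convex and all components $c^j$ of $c$ be convex, with Lipschitz gradients on $\Re^n$. Suppose that Algorithm 5.1 generates an infinite sequence with $\sigma_i=\bar\sigma$ for all $i$. Then $\{x^i\}$ converges R-linearly to the solution $\bar x$ of (1.1).*

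*More precisely, let $D$ be any block-diagonal positive definite matrix and $\kappa\ge1$ any number such that*

$$f(x)-\frac1{2\kappa}\langle x,Dx\rangle\qquad\text{and}\qquad\frac12\langle x,Dx\rangle-f(x)-\bar\sigma\sum_jc^j(x) \tag{5.2}$$

*are convex. Then for all $k\ge\psi(D^{-1/2}M^0D^{-1/2})$,*

$$0\le\theta_{\bar\sigma}(x^k)-f(\bar x)\le\Big(1-\frac{\beta\tau(1-\tau)}{\Gamma^2\kappa^2}\Big)^{k/2}\big(\theta_{\bar\sigma}(x^0)-f(\bar x)\big). \tag{5.3}$$

*For an unconstrained quadratic, $\kappa^2$ may be replaced by $\kappa$.*

**Proof.** A pair $(D,\kappa)$ exists by the assumptions. Algorithm 5.1 is also invariant under block-diagonal changes of variables, so we may take $D=I$. Write $\theta:=\theta_{\bar\sigma}$. This function is strongly convex; let $\theta_*$ be its minimum value.

The components of $\lambda^i$ lie in $[0,\bar\sigma]$. By (5.2), $L(\cdot,\lambda^i)$ is strongly convex with modulus $1/\kappa$ and has a 1-Lipschitz gradient. Hence

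$$\langle s^i,y^i\rangle\ge|s^i|^2/\kappa,\qquad\langle s^i,y^i\rangle\ge|y^i|^2,$$

and Lemma 5.1 applies.

Omit the index $i$. The optimality conditions of the subproblems give $\nabla_xL(x,\lambda)=-M\delta$ and

$$-\Delta=\langle\delta,M\delta\rangle+\theta(x)-L(x,\lambda),\qquad\theta(x)-L(x,\lambda)\ge\underline\sigma|c^+(x)|_1. \tag{5.4}$$

The linearization errors of $f$ and of the $c^j$ are nonnegative. By (5.2), their sum at $x+t\delta$, with weights $1$ and $\bar\sigma$, is at most $t^2|\delta|^2/2$. Since $\delta$ satisfies the linearized constraints, it follows that

$$\theta(x+t\delta)\le\theta(x)+t\Delta+\tfrac12t^2|\delta|^2,\qquad0\le t\le1. \tag{5.5}$$

Consider an iteration satisfying (5.1). From $\Gamma\ge r\ge|\delta|^2/(\kappa\langle\delta,M\delta\rangle)$ and (5.4), we get $|\delta|^2\le\Gamma\kappa|\Delta|$. By (5.5), the test (1.4) holds for every $t\le\min\{1,\,2(1-\tau)/(\Gamma\kappa)\}$. Thus

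$$t_i\ge\frac{\beta(1-\tau)}{\Gamma\kappa}. \tag{5.6}$$

Furthermore, $\theta\ge L(\cdot,\lambda)$ everywhere, so $\theta_*\ge L(x,\lambda)-\kappa|M\delta|^2/2$. Together with (5.1) and (5.4), this gives

$$\theta(x)-\theta_*\le\theta(x)-L(x,\lambda)+\tfrac12\Gamma\kappa\langle\delta,M\delta\rangle\le\Gamma\kappa|\Delta| .$$

By (1.4) and (5.6), such an iteration multiplies $\theta-\theta_*$ by at most $1-\beta\tau(1-\tau)/(\Gamma\kappa)^2$. The other iterations do not increase $\theta$. This proves (5.3) with $\theta_*$ in place of $f(\bar x)$. By strong convexity, $\{x^i\}$ converges R-linearly to the minimizer of $\theta$.

Infinitely many iterations satisfy (5.1). Along them $\Delta^i\to0$, by (1.4) and (5.6), and so $c^+(x^i)\to0$ by (5.4). The minimizer of $\theta$ is therefore feasible. Hence it equals $\bar x$, and $\theta_*=f(\bar x)$.

For an unconstrained quadratic, $r$ does not depend on $t$, and (1.4) reads $tr\le2(1-\tau)$. Then (5.6) holds without the factor $\kappa$. ∎

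The proof does not use feasibility of $x^0$. So if $\sigma_i$ is constant only from some index on, as assumed in [14], the theorem applies from that index.

The algorithm does not need to know $D$, so (5.3) holds simultaneously for all block-diagonal scalings of the problem. For the quadratics of Theorem 3.1 one can take $\kappa=(1+\varrho)/(1-\varrho)$.

## 6 Concluding remarks

Strong convexity does not make the boundedness assumption of [14] redundant when each processor applies Powell's corrected update to its own data. The method can then converge to a nonstationary point of a quadratic, from an open set of data and with unit steps. Computing the correction and the denominators of the update globally removes the need for this assumption in the setting of Theorem 5.1.

Our results leave three questions open. We do not know whether the failing data of Theorem 3.1 contain an open set for larger blocks. We do not know whether Algorithm 1.1 always converges when the coupling is weak. Nor do we know whether Oren–Luenberger scaling prevents the failure.
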